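\documentclass[leqno]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}

\begin{document}
\title{A note on anti-coordination and MAX-CUT on unit interval graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This note shows that MAX-CUT on unweighted unit interval graphs has no polynomial time algorithm unless FPT=W[1]. The question of whether such an algorithm exists goes back to at least 1999. We prove the same for minimizing frustration in Bramoull\'{e}'s anti-coordination game on these graphs, for every fixed positive rational ratio of the two relative payoffs. By contrast, the polar case of an infinite ratio is polynomially solvable on all claw-free graphs. Under the Exponential Time Hypothesis, our reduction also excludes running time $n^{(\log n)^c}$ for some constant $c>0$, where $n$ is the number of nodes. It does not establish NP-hardness.
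\end{abstract}

\section{Introduction}
In the anti-coordination game of Bramoull\'{e} (2007), the players are the nodes of a simple graph $G=(V,E)$. Every player picks one action, $A$ or $B$, and collects from each incident edge the payoff given by the table
\begin{center}\begin{tabular}{|c|c|c|}
\hline
&neighbor plays $A$&neighbor plays $B$\\
\hline
$A$&$\pi_{AA}$&$\pi_{AB}$\\
\hline
$B$&$\pi_{BA}$&$\pi_{BB}$\\
\hline\end{tabular}\end{center}
Both relative payoffs, $\pi_A=\pi_{AB}-\pi_{BB}$ and $\pi_B=\pi_{BA}-\pi_{AA}$, are positive. If a profile has $n_{AA}$ edges with two $A$ ends and $n_{BB}$ edges with two $B$ ends, its {\it frustration} is
\begin{equation*}\varphi=\pi_An_{BB}+\pi_Bn_{AA}.\end{equation*}
The local minima of $\varphi$ are the pure Nash equilibria, and the global minima are the equilibria that Bramoull\'{e} singles out. Each fixed pair $\pi_A,\pi_B$ thus defines the following problem.

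\noindent\rule{\textwidth}{0.4pt}
\begin{center}The minimum frustration problem\end{center}

{\bf Input.} A simple unweighted graph $G$.

{\bf Output.} An action for every node.

{\bf Objective.} Minimizing $\varphi$.

\noindent\rule{\textwidth}{0.4pt}\\

For $\pi_A=\pi_B$ this is MAX-CUT. In the polar case $\pi_A\gg\pi_B$ it becomes the maximum independent cut problem, which Cao and Yang (2012) prove NP-hard. They ask what happens on claw-free graphs, and what happens for other payoff ratios. The polar case is easy on claw-free graphs: the number of edges leaving an independent set is the sum of its degrees, so the weighted independent set algorithm of Minty (1980), as revised by Nakamura and Tamura (2001), applies. This leaves the finite ratios.

Among the simplest claw-free networks are those in which the players live on a line and interact when their distance is at most one. These are the {\it unit interval graphs}, or equivalently the claw-free interval graphs (Roberts, 1969). Here even the symmetric case has resisted classification. Polynomial time algorithms for MAX-CUT on unit interval graphs were announced by Bodlaender, Kloks and Niedermeier (1999) and by Boyac{\i}, Ekim and Shalom (2017). Both proved to be flawed; see Bodlaender et al. (2004) and Kratochv\'{\i}l, Masa\v{r}\'{\i}k and Novotn\'{a} (2021). The latter paper also gives a subexponential algorithm.

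Hardness has been known only for larger classes. Adhikary et al. (2023) show that MAX-CUT is NP-hard on interval graphs. This persists with four different interval lengths (de Figueiredo et al., 2024) and with two (Barsukov and Roy, 2022). On the positive side, Ahmadzadeh and Alimi (2026) give an efficient approximation scheme on interval graphs. To the best of our knowledge, the case of a single length has remained open.

In the next section we show that, unless FPT=W[1], there is no polynomial time algorithm on unit interval graphs for any positive rational value of $\pi_A/\pi_B$. The assumption FPT$\neq$W[1] says that cliques of size $k$ in $N$-node graphs cannot be detected in time $f(k)N^{O(1)}$ for any computable $f$ (Downey and Fellows, 1995). It follows from the Exponential Time Hypothesis (ETH).

\section{The results}
\begin{theorem}
Fix $\pi_A,\pi_B>0$ with a rational ratio. The minimum frustration problem on unit interval graphs is W[1]-hard when parameterized by the independence number. In particular, it has no polynomial time algorithm unless FPT=W[1].
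\end{theorem}

The reduction is from the clique problem, and takes time $2^{k^{O(1)}}N^{O(1)}$.

\noindent\rule{\textwidth}{0.4pt}
\begin{center}The clique problem\end{center}

{\bf Input.} A graph $I$ on $\{1,\ldots,N\}$ with at least one edge, and an integer $k\geq2$.

{\bf Question.} Does $I$ have $k$ pairwise adjacent nodes?

\noindent\rule{\textwidth}{0.4pt}\\

There are two ingredients. Lemma 1 shows that additional players can impose arbitrary individual biases on the players of a unit interval graph, at a cost exponential only in the number of classes of twins. A large class of biased twins acts as a real variable with a convex cost of our choice. Lemmas 2 and 3 then encode the clique problem with $k^{O(1)}$ such variables.

We first fix notation. After scaling the payoffs and possibly renaming the actions, $a=\pi_A$ and $b=\pi_B$ are integers with $a\geq b\geq1$. Let $\sigma=a+b$. All implicit constants may depend on $a$ and $b$. Write a profile as a vector $y$, with $y_v=a$ for a $B$ player and $y_v=-b$ for an $A$ player. For any real vector $y$ on $V$, define
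\begin{equation*}
Q_G(y)=\sum_{v\in V}y_v^2+2\sum_{uv\in E}y_uy_v,\qquad \Psi_G(y)=Q_G(y)-(a-b)\sum_{v\in V}y_v .
\end{equation*}
In a profile, $y_v^2=(a-b)y_v+ab$, and $y_uy_v+ab$ is $\sigma$ times the frustration of the edge $uv$. Therefore
\begin{equation}\Psi_G(y)=2\sigma\varphi+ab(|V|-2|E|),\label{energy}\end{equation}
and we may minimize $\Psi_G$ in place of $\varphi$.

A {\it layout} gives every node an integer {\it row} and a real {\it time}, all times being distinct. Two nodes are adjacent if they share a row, or if they lie in rows $i$ and $i+1$ and the one in row $i+1$ is the earlier. There are no other edges. The resulting graph is a unit interval graph: rescale the times into $(0,1)$, and put a node of row $i$ and time $\theta$ at the point $i+\theta$. Every row is a clique, so the number of rows bounds the independence number. Layouts are a variant of the bubble model of Heggernes, Meister and Papadopoulos (2009).

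\begin{lemma}
Let $H$ have $r$ nodes and be given by a layout with rows in $\{1,\ldots,r\}$. Let $H^*$, with $n^*$ nodes, arise by replacing every node of $H$ by a clique, and joining two cliques completely when their nodes are adjacent. For every node $v$ of $H^*$, let $\eta_v$ be a multiple of $ab$ with $|\eta_v|\leq W$, where $W$ is an integer. In time polynomial in $2^r+n^*+W$ one can construct a layout of a graph $G$ with $r+3$ rows, and an integer $c_0$, such that
\begin{equation}\min_y\Psi_G(y)=c_0+\min_y\Big(\Psi_{H^*}(y)+2\sum_v\eta_vy_v\Big).\label{bias}\end{equation}
The minima are over the profiles of $G$ and $H^*$, respectively.
\end{lemma}

\begin{proof}
Let $\rho=24\sigma$, $J=8r$ and $w=4\sigma ab(n^*+W+1)$. Congruences below are modulo 2. For integers $i\equiv j$, set
\begin{equation*}
P(i,j)=\begin{cases}(-1)^{(j-i)/2}\,w\rho^{2j-i}&\text{if }0\leq i\leq r\text{ and }i\leq j\leq J-i,\\0&\text{otherwise.}\end{cases}
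\end{equation*}
The time interval $(j,j+1)$ is called {\it step} $j$. The nodes of $H^*$ will be the {\it free} nodes of $G$. Every other node has a {\it prescribed value} $y^0_v\in\{a,-b\}$, and we put $y^0_v=0$ on free nodes. For a nonzero multiple $x$ of $ab$, a {\it group of mass $x$} is a set of nodes whose prescribed values are all equal and sum to $x$. The graph $G$ has three parts.

(a) {\it The runs.} For $0\leq i\leq r$ and $j\not\equiv i$ with $i-1\leq j\leq J-i+1$, run $(i,j)$ is a group of mass $P(i,j+1)-P(i,j-1)$, placed in row $i$ and step $j$. This mass has sign $(-1)^{(j+1-i)/2}$, and the masses in each row sum to zero. Let $S_i(\theta)$ be the sum of $y^0$ over the nodes of row $i$ earlier than $\theta$. For $0\leq i\leq r+1$, the function $S_i$ equals $P(i,j)$ throughout a step $j\equiv i$. During a step $j\not\equiv i$ it moves monotonically from $P(i,j-1)$ to $P(i,j+1)$.

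(b) {\it The free nodes.} Suppose that the $l$-th node of $H$ in order of time lies in row $i$. Its clique goes into row $i$, in the step $j\in\{r+2l,r+2l+1\}$ with $j\equiv i$. The free nodes then induce $H^*$. Since $i\leq j\leq J-i$, the numbers $P(i-1,j-1)$ and $P(i-1,j+1)$ have opposite signs, and both exceed $|P(i+1,j-1)|+W$ in absolute value. During step $j$, the function $S_{i-1}$ visits every multiple of $ab$ between them. Hence we can insert each node $v$ of the clique at a time $\theta$ with
\begin{equation*}S_{i-1}(\theta)=P(i+1,j-1)-\eta_v.\end{equation*}
Run $(i+1,j)$, if it exists, is placed after the whole clique. No step contains two such cliques, so these choices do not conflict.

(c) {\it The anchor.} Let $n_1$ be the number of nodes in (a) and (b), and let $M=O(n_1)$ be a positive multiple of $ab$ to be fixed below. Row $-2$ consists of a group $V_1$ of mass $2M$ in step $J+1$. Row $-1$ consists of groups $V_2,V_3,V_4$ of masses $-M,-2M,2M$, in steps $0,J,J+2$, respectively.

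Altogether $G$ has at most $2^{O(r)}(n^*+W)$ nodes. Let $y$ be an optimal profile. We show that, after replacing $y$ by $-y$ if necessary when $a=b$, every node that is not free has its prescribed value.

We begin with the anchor. Let $Mz$, $Mx$ and $Mz'$ be the sums of $y$ over $V_1$, $V_2\cup V_3$ and $V_4$. The only non-edges in the anchor are those between $V_1$ and $V_4$. So the terms of $Q_G$ inside the anchor sum to $M^2q$, where
\begin{equation*}q=(z+x+z')^2-2zz',\qquad z,z'\in[-2\kappa,2],\quad x\in[-3,3/\kappa],\quad\kappa=b/a.\end{equation*}
Put $\zeta=|z+z'|$, and write $t_+=\max(t,0)$. There are two cases.

(i) If $z+z'\geq0$, then $q\geq(\zeta-3)_+^2-\zeta^2/2$. This bound is strictly decreasing on $[0,4]$. Hence $q\geq-7$, with equality only at $(z,x,z')=(2,-3,2)$.

(ii) If $z+z'<0$, then $\zeta\leq4\kappa$, and in the same way $q\geq(4\kappa-3/\kappa)_+^2-8\kappa^2$. This is at least $-6$ if $\kappa^2\leq3/4$, and equals $-7+(1-\kappa^2)(9-8\kappa^2)/\kappa^2$ otherwise. So $q>-7$ unless $a=b$, in which case the situation is symmetric to (i).

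Thus $q$ is minimized only at the corner $(2,-3,2)$ of its box and, if $a=b$, at the opposite corner. Its gradient at $(2,-3,2)$ is $(-2,2,-2)$, so it grows at a linear rate in every direction into the box. By compactness, there is a constant $\gamma\in(0,1]$ such that $q+7$ is at least $\gamma$ times the $\ell_1$-distance to the nearest minimizer. Negating $y$ if necessary, we may take the nearest minimizer to be $(2,-3,2)$. If $t$ anchor nodes differ from their prescribed values, that distance is $\sigma t/M$. Resetting them lowers $M^2q$ by at least $\gamma\sigma Mt$, and raises the rest of $\Psi_G$ by at most $\sigma^2(2n_1+1)t$. We choose $M>\sigma(2n_1+1)/\gamma$, which forces $t=0$.

We turn to the runs. Let $h_v$ be the sum of $y^0$ over $v$ and its neighbors. A node $v$ in row $i\geq1$ at time $\theta$ has $h_v=S_{i+1}(\theta)-S_{i-1}(\theta)$. In particular, $h_v=\eta_v$ for every free node. In row 0, $h_v$ is $S_1(\theta)$ plus the mass of the later nodes of row $-1$. So for $v$ in run $(i,j)$,
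\begin{equation*}
h_v=\begin{cases}P(i+1,j)-P(i-1,j)&\text{if }i\geq1,\\
P(1,j)&\text{if }i=0\text{ and }1\leq j\leq J-1,\\
-M&\text{if }(i,j)=(0,-1),\\
2M&\text{if }(i,j)=(0,J+1).\end{cases}
\end{equation*}
In every case $h_v$ and $y^0_v$ have opposite signs.

Partition the run nodes into {\it blocks}. For odd $j$ with $1\leq j\leq J-1$, the runs $(0,j)$ and $(1,j-1)$ together form a block. Every other run is a block by itself. Each block is a clique. Let $e(v)$ count the run nodes that are adjacent to $v$, earlier than $v$, and outside its block. We claim that every run node satisfies
\begin{equation}|h_v|>\sigma\big(e(v)+n^*+1\big).\label{margin}\end{equation}
For the runs $(0,-1)$ and $(0,J+1)$ this follows from the choice of $M$. Consider any other run $(i,j)$, and put $\omega=w\rho^{2j-i}$. The earlier neighbors of its nodes lie in rows $i$ and $i+1$. Summing a geometric series shows that, for $i'\equiv j'$, row $i'$ has at most $3w\rho^{2j'-i'}$ run nodes before step $j'$. Consequently,
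\begin{align*}
e(v)&\leq3\omega\rho^{-2}+3\omega\rho^{-1},&|h_v|&\geq\omega\rho/2\geq w/2&&\text{if }i\geq1,\\
e(v)&\leq3\omega\rho^{-2}+3\omega\rho^{-5},&|h_v|&=\omega/\rho\geq w&&\text{if }i=0.
\end{align*}
In both cases $\sigma e(v)\leq6\sigma|h_v|/\rho=|h_v|/4$ and $\sigma(n^*+1)\leq w/4\leq|h_v|/2$. This proves (\ref{margin}).

Let $y'$ arise from $y$ by resetting all run nodes to their prescribed values. Put $d=y-y'$, and let $Y$ be the support of $d$. For $v\in Y$ we have $|d_v|=\sigma$ and $h_vd_v=\sigma|h_v|$. The terms of $Q_G(d)$ inside a block form a square, because the block is a clique. Charging every other edge to its later end gives $Q_G(d)\geq-2\sigma^2\sum_{v\in Y}e(v)$. The edges to free nodes and the linear term of $\Psi_G$ contribute at least $-2\sigma^2(n^*+1)$ to $\Psi_G(y)-\Psi_G(y')$ for each node of $Y$. Hence
\begin{equation*}\Psi_G(y)-\Psi_G(y')\geq2\sigma\sum_{v\in Y}\Big(|h_v|-\sigma\big(e(v)+n^*+1\big)\Big).\end{equation*}
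By (\ref{margin}) and the optimality of $y$, the set $Y$ is empty.

Finally, every profile $y^*$ of $H^*$, extended by zeros, satisfies $\Psi_G(y^0+y^*)=\Psi_G(y^0)+\Psi_{H^*}(y^*)+2\sum_v\eta_vy^*_v$. So (\ref{bias}) holds with $c_0=\Psi_G(y^0)$.\qed
\end{proof}

Next we put the clique problem in numerical form. Encoding edges by distinct pairwise sums is a standard device. Give node $v$ of $I$ the label $v+3Nv^2$. The sum of the labels of $v$ and $v'$ determines $v+v'$ and $v^2+v'^2$, and hence the multiset $\{v,v'\}$. Take $k$ variables $u_i$ ranging over the labels, and $\binom k2$ variables $u_{ij}$ ranging over the label sums of the edges of $I$. Define a symmetric matrix $C$ by
\begin{equation}u^{\top}Cu=\sum_{1\leq i<j\leq k}(u_i+u_j-u_{ij})^2.\label{clique}\end{equation}
Its off-diagonal entries lie in $\{0,1,-1\}$. Renumber the variables as $u_1,\ldots,u_K$, where $K=k+\binom k2$, and let $X_s\subseteq\{1,\ldots,8N^3\}$ be the range of $u_s$. Then $I$ has a clique of size $k$ if and only if $u^{\top}Cu=0$ for some $u\in X_1\times\cdots\times X_K$.

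We now build the graph $H$, which depends only on $k$. It has an induced path for each variable, and {\it relay} nodes that carry weak interactions between distant paths. Call a quantity {\it moderate} if it is at most $2^{k^{O(1)}}$. Norms are Euclidean or operator norms unless indicated otherwise.

Let $m=K^2$ and $R=K(m+2)$. Divide the rows $1,\ldots,R$ into $K$ {\it segments} of $m+2$ consecutive rows. The $m$ rows of a segment other than its first and last are its {\it inner} rows. Row $i$ contains two nodes $p_i,q_i$ and, if $i<R$, the relays $c_{i1},\ldots,c_{im}$. The time order begins with $p_1,q_1,p_2,q_2,\ldots,p_R,q_R$, except that $q_i$ and $p_{i+1}$ are interchanged whenever $i$ and $i+1$ lie in the same segment. The relays $c_{ij}$ follow, in lexicographic order of $(j,i)$. The graph $H$ has $r=k^{O(1)}$ nodes, and its edges are as follows.

(a) The nodes $p_i,q_i$ induce $K$ disjoint paths $\cdots p_iq_ip_{i+1}q_{i+1}\cdots$, one for each segment.

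(b) The path nodes adjacent to $c_{ij}$ are $p_i,q_i,p_{i+1},q_{i+1}$.

(c) The relays of one row form a clique, and $c_{ij}$ is adjacent to $c_{i+1,j'}$ exactly when $j'<j$.

For a real vector $d$ on $H$, let $x$ be its restriction to the relays, and let $T_i=d_{p_i}+d_{q_i}$. Let $U$ be the 0/1 matrix indexed by relays and by $1,\ldots,R$ in which $c_{ij}$ has ones in columns $i$ and $i+1$. Let $\hat A$ be the adjacency matrix of the relays with ones on the diagonal, and put $Z=UU^{\top}-\hat A$. Then $Z$ is a symmetric 0/1 matrix. Its ones are at the pairs of relays in the same row, including the diagonal, and at the pairs $c_{ij},c_{i+1,j'}$ with $j'\geq j$. Thus $\|Z\|\leq3m$ and $\|U\|^2\leq4m$.

For an integer $\alpha\geq7m$, let $Q_0(d)$ be $Q_H(d)+\alpha\|x\|^2$ plus $d_v^2$ for every path node $v$ that is not an end of its path. The terms involving only path nodes sum to $\sum(d_u+d_v)^2$ over the path edges $uv$. The edges in (b) contribute $2x^{\top}UT$. Completing the square gives
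\begin{equation}
Q_0(d)=\|T+U^{\top}x\|^2+\sum_{q_ip_{i+1}\in E(H)}(d_{q_i}+d_{p_{i+1}})^2+x^{\top}(\alpha\,\mathrm{Id}-Z)x.\label{squares}
\end{equation}
So $Q_0$ is positive semidefinite. Its kernel is spanned by $z^1,\ldots,z^K$, where $z^s$ is $1$ on the nodes $q_i$ of segment $s$, $-1$ on its nodes $p_i$, and zero elsewhere.

Let $\Gamma=U^{\top}(\alpha\,\mathrm{Id}-Z)^{-1}U$. This $R\times R$ matrix is positive semidefinite, and $\|\Gamma\|\leq1$. Let $\Gamma_{st}$ be its $m\times m$ submatrix indexed by the inner rows of segments $s$ and $t$. The next lemma says that the relays can carry all the interactions in $C$ at once.

\begin{lemma}
In moderate time one can compute a moderate integer $\alpha\geq7m$, a rational $\lambda\in(0,1]$ with $1/\lambda$ moderate, and vectors $\beta^1,\ldots,\beta^K\in\mathbb{Q}^m$ of norm at most $3$, such that
\begin{equation*}(\beta^s)^{\top}\Gamma_{st}\beta^t=-\lambda C_{st}\qquad\text{for all }s\neq t.\end{equation*}
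\end{lemma}

\begin{proof}
We first make every $\Gamma_{st}$ with $s<t$ invertible. Expand
\begin{equation*}\Gamma=\sum_{h\geq0}\alpha^{-h-1}U^{\top}Z^hU.\end{equation*}
For $\ell\geq1$, entry $(i,i+\ell)$ of $U^{\top}Z^hU$ counts the walks of length $h$ in $Z$ from rows $\{i-1,i\}$ to rows $\{i+\ell-1,i+\ell\}$. There are none if $h<\ell-1$. If $h=\ell-1$, they correspond to the nondecreasing sequences of $\ell$ elements of $\{1,\ldots,m\}$, so their number is $\Pi(\ell)=\binom{\ell+m-1}{m-1}$. For any $h$ there are at most $2m(3m)^h$. Hence
\begin{equation}\big|\alpha^{\ell}\,\Gamma(i,i+\ell)-\Pi(\ell)\big|\leq4m(3m)^R/\alpha.\label{walks}\end{equation}

After its rows and columns are scaled by powers of $\alpha$, the matrix $\Gamma_{st}$ is therefore close to a matrix $\big(\Pi(\ell_0+j'-j)\big)_{0\leq j,j'<m}$. The latter has determinant $\pm1$. Indeed, $\Pi$ is a polynomial of degree $m-1$ whose $(m-1)$-th finite difference is 1. Taking successive differences of rows and of columns turns entry $(j,j')$ into a $(j+j')$-th difference of $\Pi$, up to sign. This is zero for $j+j'>m-1$, and $\pm1$ for $j+j'=m-1$. By Cramer's rule, the inverse has a moderate norm, which does not depend on $\alpha$. By (\ref{walks}), a large enough moderate $\alpha$ makes the scaled $\Gamma_{st}$ invertible, with an inverse of moderate norm. Undoing the scaling costs a factor of at most $\alpha^R$. So there is a rational $\nu\in(0,1]$, with $1/\nu$ moderate, that bounds from below all singular values of all $\Gamma_{st}$ with $s<t$.

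Put $\lambda=\nu^2/(4K^2)$. For $t=1,\ldots,K$ in turn we construct $\beta^t=g^t+e^t$, with $1\leq\|g^t\|\leq2$ and $\|e^t\|\leq\nu/(2K)$. Choose a rational $g^t$ of such a norm with
\begin{equation*}
\langle\Gamma_{st}^{\top}\beta^s,g^t\rangle=0\quad(s<t),\qquad\langle\Gamma_{sl}^{\top}g^s,\Gamma_{tl}^{\top}g^t\rangle=0\quad(s<t<l).
\end{equation*}
This is possible, as there are fewer than $K^2=m$ homogeneous equations. By the earlier choices, the vectors $\Gamma_{st}^{\top}g^s$ with $s<t$ are pairwise orthogonal, and their norms are at least $\nu$. Each is within $\nu/(2K)$ of $\Gamma_{st}^{\top}\beta^s$. So the matrix with columns $\Gamma_{st}^{\top}\beta^s$, $s<t$, has full column rank and singular values at least $\nu/2$. Let $e^t$ be the least-norm solution of
\begin{equation*}\langle\Gamma_{st}^{\top}\beta^s,e^t\rangle=-\lambda C_{st}\quad(s<t),\end{equation*}
with $e^1=0$. Then $\|e^t\|\leq2\lambda K/\nu=\nu/(2K)$. The required identities hold for $s<t$, and by symmetry for $s>t$. Each of the $K$ rounds multiplies bit lengths by $k^{O(1)}$, so the running time is moderate.\qed
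\end{proof}

We activate these interactions by slightly changing the diagonal of $Q_0$. They then appear at second order, much as in the perturbation gadgets of Kempe, Kitaev and Regev (2006). Let $D=9N^3$.

\begin{lemma}
In time $2^{k^{O(1)}}N^{O(1)}$ one can compute a rational $\tau\geq2^{-k^{O(1)}}N^{-O(1)}$ and convex piecewise quadratic functions $f_v:\mathbb{R}\rightarrow\mathbb{R}$, one for each node of $H$, with rational coefficients of absolute value at most $2^{k^{O(1)}}N^{O(1)}$, such that
\begin{equation*}F(d)=Q_H(d)+\sum_vf_v(d_v)\end{equation*}
has the following properties.

(i) If $I$ has a clique of size $k$, then $F(d)\leq\tau/4$ for some $d\in[-D,D]^r$.

(ii) Otherwise, $F(d)\geq\tau/2$ for all $d\in\mathbb{R}^r$.
\end{lemma}

\begin{proof}
For an inner row $i$ of segment $s$, let $\beta_i$ be the corresponding entry of $\beta^s$. For the other rows let $\beta_i=0$. For a small $\delta>0$, define
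\begin{equation*}Q_\delta(d)=Q_0(d)+\delta\sum_{i=1}^R\beta_i(d_{p_i}^2-d_{q_i}^2).\end{equation*}
Call the second node of each path {\it special}, and let $u_s$ be the value of $d$ at the special node of segment $s$. Then $d=\sum_su_sz^s+\xi$, where $\xi$ is an arbitrary vector vanishing on the special nodes. Define $\bar u\in\mathbb{R}^R$ by $\bar u_i=\beta_iu_s$ for $i$ in segment $s$. Since $d_{p_i}=\xi_{p_i}-u_s$ and $d_{q_i}=\xi_{q_i}+u_s$, we have $T_i=\xi_{p_i}+\xi_{q_i}$ and
\begin{equation*}Q_\delta(d)=\xi^{\top}(M_0+\delta\Delta)\xi-2\delta(Lu)^{\top}\xi.\end{equation*}
Here $M_0$ is the matrix of $Q_0$ on the non-special nodes, $\Delta$ is diagonal with $\|\Delta\|\leq3$, and the matrix $L$ is defined by $(Lu)^{\top}\xi=\bar u^{\top}T$.

The sums along the path edges, together with $x$, form a coordinate system for $\xi$. By (\ref{squares}), the integer matrix $M_0$ is therefore positive definite. Its determinant is at least one, so $\|M_0^{-1}\|\leq\|M_0\|^r$ is moderate. Treating $T+U^{\top}x$, $x$ and the remaining edge sums in (\ref{squares}) as independent variables, we obtain
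\begin{align*}
(Lu)^{\top}M_0^{-1}Lu&=\max_\xi\big(2\bar u^{\top}T-Q_0(\xi)\big)\\
&=\|\bar u\|^2+\bar u^{\top}\Gamma\bar u=\sum_s\mu_su_s^2-\lambda u^{\top}Cu.
\end{align*}
The last equality is Lemma 2, with $\mu_s=\|\beta^s\|^2+(\beta^s)^{\top}\Gamma_{ss}\beta^s+\lambda C_{ss}\geq0$.

Suppose that $6\delta\|M_0^{-1}\|\leq1$. Then $M_0+\delta\Delta$ is positive definite, and its inverse is within $6\delta\|M_0^{-1}\|^2$ of $M_0^{-1}$. For fixed $u$, the form $Q_\delta$ is minimized at $\xi(u)=\delta(M_0+\delta\Delta)^{-1}Lu$, with value $-\delta^2(Lu)^{\top}(M_0+\delta\Delta)^{-1}Lu$. So, for a moderate integer $\chi$ independent of $\delta$,
\begin{equation}
\Big|\min_\xi Q_\delta-\delta^2\Big(\lambda u^{\top}Cu-\sum_s\mu_su_s^2\Big)\Big|\leq\chi\delta^3\|u\|^2.\label{second}
\end{equation}

It remains to keep $u_s$ near $X_s$. Between consecutive elements $t'<t''$ of $X_s$, let $\psi_s(t)=(t-t')(t''-t)$. Elsewhere let $\psi_s(t)=\mathrm{dist}(t,X_s)$. Then $\psi_s$ vanishes on $X_s$, and $\psi_s(t)\geq\mathrm{dist}(t,X_s)/2$. The function $t^2+\psi_s(t)$ is convex, because each piece is convex and the slope jumps upwards at the points of $X_s$. Put $\tau=\lambda\delta^2$ and
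\begin{equation*}F(d)=Q_\delta(d)+\sum_s\Big((\delta^2\mu_s+\chi\delta^3)u_s^2+\psi_s(u_s)\Big).\end{equation*}
This has the required form. The function $f_v(t)$ is $\alpha t^2$ at a relay, zero at an end of a path, $(1+\delta^2\mu_s+\chi\delta^3)t^2+\psi_s(t)$ at a special node, and $(1\pm\delta\beta_i)t^2$ at the other path nodes. All of these are convex if $\delta\leq1/3$. By (\ref{second}),
\begin{equation}0\leq\min_\xi F-\Big(\tau u^{\top}Cu+\sum_s\psi_s(u_s)\Big)\leq2\chi\delta^3\|u\|^2.\label{effective}\end{equation}
Let $1/\delta$ be $D^2$ times a large enough moderate integer. Then $6\delta\|M_0^{-1}\|\leq1$ and $\delta\leq1/5$. Moreover, for all $u\in[-D,D]^K$, we have $\|\xi(u)\|\leq1$ and the right side of (\ref{effective}) is at most $\tau/4$.

If $I$ has a clique of size $k$, take $u\in\prod_sX_s$ with $u^{\top}Cu=0$, and $\xi=\xi(u)$. This proves (i). Suppose that it has none, and let $u\in\mathbb{R}^K$. If some $u_s$ is farther than $1/12$ from $X_s$, then $\psi_s(u_s)\geq1/24\geq\tau$. Otherwise, round $u$ to the nearest point of $\prod_sX_s$. One of the linear forms in (\ref{clique}) is a nonzero integer there, so its absolute value at $u$ is at least $3/4$. Thus $u^{\top}Cu\geq9/16$. In either case (\ref{effective}) gives (ii).\qed
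\end{proof}

\begin{proof}[of Theorem 1]
Given $I$ and $k$, construct $H$, the functions $f_v$ and the number $\tau$ as above. Let $\Lambda$ be a large integer, and put $t_i=-bD+i\sigma/\Lambda$ for $0\leq i\leq\Lambda D$. These points form a grid on $[-bD,aD]$, which contains $[-D,D]$. Let $g_{vi}$ be the slope of the chord of $f_v$ over $[t_{i-1},t_i]$. By convexity, it is nondecreasing in $i$.

Form $H^*$ by replacing each node $v$ of $H$ by a clique of nodes $(v,i)$, $1\leq i\leq\Lambda D$. For a profile $y$ of $H^*$, let $d_v=\Lambda^{-1}\sum_iy_{vi}$. Then $Q_{H^*}(y)=\Lambda^2Q_H(d)$, and $d_v=t_l$ when exactly $l$ nodes of the clique have value $a$. For a given $l$, the sum $\Lambda\sum_ig_{vi}y_{vi}$ is smallest when these are the first $l$ nodes. It then equals
\begin{equation*}-b\Lambda\sum_ig_{vi}+\Lambda^2\big(f_v(t_l)-f_v(t_0)\big).\end{equation*}
Hence, for a number $c_1$ that we can compute,
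\begin{equation}
\min_y\Big(Q_{H^*}(y)+\Lambda\sum_{v,i}g_{vi}y_{vi}\Big)=c_1+\Lambda^2\min_{d\in\{t_0,\ldots,t_{\Lambda D}\}^r}F(d).\label{grid}
\end{equation}
Choose multiples $\eta_{vi}$ of $ab$ with $|2\eta_{vi}-(a-b)-\Lambda g_{vi}|\leq ab$. On every profile, $\Psi_{H^*}(y)+2\sum\eta_{vi}y_{vi}$ differs from the objective on the left of (\ref{grid}) by at most $a^2br\Lambda D$.

On $[-bD,aD]^r$, the function $F$ has a Lipschitz constant of at most $2^{k^{O(1)}}N^{O(1)}$. We can therefore take $\Lambda\leq2^{k^{O(1)}}N^{O(1)}$ so large that rounding to the grid changes $F$ by at most $\tau/16$, and that $a^2br\Lambda D\leq\Lambda^2\tau/16$. Apply Lemma 1 to $H^*$ and the numbers $\eta_{vi}$. By Lemma 3, the resulting unit interval graph $G$ satisfies
\begin{align*}
\min_y\Psi_G(y)&\leq c_0+c_1+\tfrac{6}{16}\Lambda^2\tau&&\text{if $I$ has a clique of size $k$,}\\
\min_y\Psi_G(y)&\geq c_0+c_1+\tfrac{7}{16}\Lambda^2\tau&&\text{otherwise.}
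\end{align*}
By (\ref{energy}), comparing the minimum frustration of $G$ with a known threshold decides the clique instance. We have $r=k^{O(1)}$, while $n^*$ and all $|\eta_{vi}|$ are at most $2^{k^{O(1)}}N^{O(1)}$. So the whole construction takes time $2^{k^{O(1)}}N^{O(1)}$, and the independence number of $G$ is at most $r+3=k^{O(1)}$.\qed
\end{proof}

Taking $\pi_A=\pi_B$ gives the result on MAX-CUT. Cut sizes in an $n$-node graph are integers below $n^2$, so a fully polynomial approximation scheme (FPTAS) would find a maximum cut in polynomial time.

\begin{corollary}
Unless FPT=W[1], MAX-CUT on unweighted unit interval graphs has neither a polynomial time algorithm nor an FPTAS.
\end{corollary}

The running time of the reduction also yields a quantitative bound.

\begin{corollary}
Assume ETH, and fix $\pi_A,\pi_B>0$ with a rational ratio. There is a constant $c>0$ such that the minimum frustration problem on $n$-node unit interval graphs cannot be solved in time $O(n^{(\log n)^c})$. In particular, this holds for MAX-CUT.
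\end{corollary}

\begin{proof}
Under ETH, 3-colorability of $t$-node graphs cannot be decided in time $2^{o(t)}$ (Impagliazzo, Paturi and Zane, 2001). Let $e$ be a constant such that our reduction takes time $O(2^{k^e}N^e)$. Split a given $t$-node graph into $k=\lceil t^{1/(e+1)}\rceil$ parts of nearly equal size. Let the nodes of $I$ be the proper 3-colorings of the individual parts, and join compatible colorings of different parts. The cliques of size $k$ in $I$ correspond to the proper 3-colorings of the whole graph, and $N\leq k3^{\lceil t/k\rceil}$. If $I$ has no edge, the answer is no. Otherwise the reduction takes time $2^{O(t^{e/(e+1)})}$, so $\log n=O(t^{e/(e+1)})$. For $c<1/e$ we have $n^{(\log n)^c}=2^{o(t)}$, and an algorithm with this running time would contradict ETH.\qed
\end{proof}

\section{Concluding remarks}
Unless FPT=W[1], the least frustrated equilibria of the anti-coordination game cannot be computed in polynomial time even when identical players live on a line and share one radius of interaction. This holds for every fixed positive rational payoff ratio. The tractability of the polar case on claw-free graphs therefore extends to none of these ratios, however large.

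Our reduction is exponential in $k$, so it does not prove NP-hardness. The number of rows in any such reduction has to grow. Indeed, one can scan a layout with $R$ rows in order of time, remembering only the number of $B$ players seen in each row, and so minimize frustration in time $n^{O(R)}$ (cf. Kratochv\'{\i}l, Masa\v{r}\'{\i}k and Novotn\'{a}, 2021). Theorem 1 shows that this cannot be improved to $f(R)n^{O(1)}$ for a computable $f$ unless FPT=W[1].

Two questions suggest themselves. (i) How large can the constant $c$ in Corollary 2 be? We have made no attempt to optimize it. (ii) How fast must $\pi_A/\pi_B$ grow with $n$ for the problem to become polynomially solvable on unit interval graphs?

\end{document}
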